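# Population Thresholds for Deliberative Coalition Formation in Hypercubes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the deliberation model of Elkind et al. (2020), agents who wish to change the status quo regroup through *$k$-compromises*, in which members of up to $k$ coalitions form a larger coalition. Elkind, Ghosh, and Goldberg (2022) proved that in the $d$-dimensional hypercube, $k$ must be exponential in $d$ if this process is always to find a most approved proposal. Their bound allows arbitrarily many agents and insists on an exact optimum. We determine the best possible lower bounds when either assumption is dropped.

1. For $d\ge150$ and at most $n$ agents, where $d^2\le n\le 3^{d/2}$, the compromise size needed for success is $d\log_{27}(n/d^2)\pm O(d)$.
2. For $d\ge150$ and $2\le k\le d^2/6-3d$, the worst-case ratio between the optimal support and the support achieved is $1+\Theta(1/(27^{k/d}-1))$.
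3. The constant $27$ is the first of an infinite sequence. For fixed $t\ge3$ and $d^{t-1}\ll k\ll d^t$, the smallest population on which $k$-compromises can fail has size $\lambda_t^{(1+o(1))k/d}$, where $\lambda_t=\left(\frac{2t-1}{t-1}\right)^{2t-1}$.

The examples behind the first two results are built from Kirkman triple systems.

## 1 Introduction

Suppose that the members of a cooperative are unhappy with its charter. There are $d$ clauses that could be amended, and a member backs a package of amendments if she likes more of them than she dislikes. Factions form around different packages. From time to time, a few factions meet and look for a package that would draw a larger group from their ranks than any of them commands alone. Eventually no such meeting is productive. A better package may nevertheless exist, with its supporters scattered over too many factions. How large must the meetings be to rule this out, and how much support can be lost if they are smaller?

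Elkind et al. (2020) formalized this process. In their hypercube model, agents and proposals are binary vectors of length $d$, and a productive meeting of at most $k$ coalitions is called a $k$-compromise. They showed that the value of $k$ needed to guarantee a most approved proposal lies between $d$ and roughly $2^{d-1}$. Elkind, Ghosh, and Goldberg (2022) raised the lower bound to $2^{\Omega(d)}$, and concluded that deliberation in hypercubes can lose the advantages of decentralization. These bounds depend on the dimension alone. They leave open what happens in a community of a given size, or in one that is content with a nearly optimal proposal.

### 1.1 Our Contribution

We determine how far such lower bounds can be pushed in these two settings. We address three questions.

- **How many agents does it take for deliberation to fail?** For $d\ge150$ and $2\le k\le d^2/6-3d$, the answer is $\Theta(\min\{k,d\}^2\,27^{k/d})$ (Theorem 6). This range of $k$ is optimal up to $O(d)$ (Proposition 8). Thus $d^3$ agents can already force compromises of size $\Omega(d\log d)$. On the other hand, compromises of size $O(d\log n)$ always suffice for $n$ agents, so every example that requires $k=2^{\Omega(d)}$ has a doubly exponential population.

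- **How much support can be lost?** In the same range, and with no limit on the population, the optimal support exceeds the size of the largest final coalition by a worst-case factor of $1+\Theta(1/(27^{k/d}-1))$ (Theorem 10). For $2\le k<d$ this factor lies between $d/k$ and $d/k+1$.

- **What happens for larger compromises?** Each time $k$ passes a power of $d$, the base in the population bound increases, from $27$ to $(5/2)^5$, then to $(7/3)^7$, and so on. We find the logarithm of the smallest failing population up to a factor $1+o(1)$ between consecutive powers of $d$, and also when $k$ is superpolynomial but subexponential. We find it up to a constant factor whenever $d\ln d\le k\le2^{cd}$, for a small constant $c>0$ and large $d$ (Theorem 14).

### 1.2 Related Work

The closest earlier result is the lower bound of Elkind, Ghosh, and Goldberg (2022). Our main construction takes three ideas from theirs: a special issue whose supporters are spread over all coalitions, geometrically changing coalition sizes, and the restriction to proposals of odd size. Their coalition sizes drop sharply from each coalition to the next. We fit many coalitions into each size level, and prove that the resulting rate of growth is optimal. To our knowledge, the dependence of the compromise size on the population and on the approximation factor has not been studied before.

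The approval rule of the hypercube model also appears in the work of Alon et al. (2015) on choosing an acceptable agenda. Fritsch and Wattenhofer (2022) and Constantinescu and Wattenhofer (2023) study majority-supported outcomes over binary issues. These papers do not consider coalition dynamics. Our approximation ratio is an analogue of the $k$-strong price of anarchy (Andelman, Feldman, and Mansour 2009). Approximation guarantees for a different form of small-group deliberation are given by Fain et al. (2017).

## 2 Preliminaries

We describe the $d$-hypercube model in set notation. The elements of $[d]$ are called *issues*, and the status quo is the empty set. Each of $n$ *agents* is located at a non-empty set $V\subseteq[d]$; several agents may share a location. Every non-empty set $Y\subseteq[d]$ is a *proposal*. An agent at $V$ *approves* $Y$ if she is strictly closer to $Y$ than to $\varnothing$ in the Hamming distance, that is, if

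$$|V\cap Y|>|Y|/2.$$

The *score* of a proposal is the number of agents who approve it. We write $\mathrm{OPT}$ for the maximum score, and call a proposal with this score *popular*.

A *coalition* is a pair $(C,X)$, where $C$ is a non-empty set of agents who all approve the proposal $X$. We often identify it with $C$. A *coalition structure* is a partition of the agents into coalitions, and $s_{\max}$ denotes the size of its largest coalition. The structure is *successful* if some coalition consists of all approvers of a popular proposal and supports that proposal. Equivalently, $s_{\max}=\mathrm{OPT}$.

**Definition 2.1 ($k$-Compromise).** Let $k\ge2$. A *$k$-compromise* selects at most $k$ coalitions and a proposal $Y$. All members of these coalitions who approve $Y$ leave to form a new coalition around $Y$, which must be strictly larger than each selected coalition. All other agents stay where they are.

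A structure is *$k$-terminal* if it admits no $k$-compromise. This is equivalent to the following condition.

> **(T)** For every proposal $Y$ and every non-empty collection of at most $k$ coalitions, the number of their members who approve $Y$ is at most the size of the largest coalition in the collection.

A *$k$-deliberation* is a sequence of $k$-compromises that starts from an arbitrary structure and ends in a $k$-terminal one. It *succeeds* if the final structure is successful. Any structure can be assembled from singletons by adding one agent at a time, so our examples can also be reached from singletons.

We study three quantities.

- $N(d,k)$ is the smallest number of agents in an unsuccessful $k$-terminal structure in the $d$-hypercube, or $\infty$ if there is none. It is non-decreasing in $k$.
- $K(d,n)=\min\{k\ge2: N(d,k)>n\}$ is the smallest $k$ for which every $k$-deliberation with at most $n$ agents succeeds.
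- $R(d,k)$ is the supremum of $\mathrm{OPT}/s_{\max}$ over all $k$-terminal structures in the $d$-hypercube.

In this notation, the known bounds are as follows.

**Theorem 1** (Elkind et al. 2020; Elkind, Ghosh, and Goldberg 2022). $2^{\Omega(d)}\le\sup_nK(d,n)\le2^{d-1}+(d+1)/2$.

If a proposal has even size, deleting one of its issues loses no approvers. It therefore suffices to check (T) for proposals of odd size. For a coalition $(C,X)$, let $X^\circ=X$ if $|X|$ is odd, and otherwise let $X^\circ$ be $X$ with one issue deleted. The coalition has *rank* $t$ if $|X^\circ|=2t-1$. Each of its members then contains at least $t$ issues of $X^\circ$.

For $t\ge2$, let

$$\lambda_t=\left(\frac{2t-1}{t-1}\right)^{2t-1}.$$

Thus $\lambda_2=27$, $\lambda_3>81$, and $\lambda_t>2^{2t-1}$. The sequence is increasing: with $x=2t-1\ge3$ we have $\ln\lambda_t=x\ln\frac{2x}{x-1}$, whose derivative is $\ln\frac{2x}{x-1}-\frac1{x-1}>\ln2-\frac12>0$.

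## 3 Terminal Coalition Structures

In this section, we show that coalition sizes in a terminal structure must grow at a certain rate. We then construct structures that attain this rate.

### 3.1 Growth of Coalition Sizes

When many coalitions share an issue, their sizes must be spread out, since otherwise they could compromise on that issue alone. The next lemma combines these constraints over all issues.

**Lemma 2.** *Consider $\ell\le k$ coalitions of a $k$-terminal structure, with sizes in $[a,b]$, where $a>0$. One can discard at most $d$ of them so that:*

1. *no remaining coalition has an issue common to all of its members, and in particular each has rank at least $2$;*
2. *the ranks $t_i$ of the remaining coalitions satisfy $\prod_i\lambda_{t_i}\le(4b/a)^d$.*

*Consequently,*

$$b/a\ \ge\ 27^{\ell/d}/108. \tag{1}$$

*Proof.* Order the coalitions so that $|C_1|\le\dots\le|C_\ell|$. Let $p_{ij}$ be the fraction of members of $C_i$ who contain issue $j$.

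Fix $j$. Let $F_i$ be the number of members of $C_1\cup\dots\cup C_i$ who contain $j$, with $F_0=0$. Condition (T) for the proposal $\{j\}$ gives $F_i\le|C_i|$. Call $i$ *critical for $j$* if $F_{i-1}\le a/2<F_i$. At most one index is critical for $j$, and the other indices are of two kinds.

- The indices with $F_i\le a/2$ satisfy $\sum_ip_{ij}\le1/2$. Over these indices, $\prod_i(1-p_{ij})\ge1/2$.
- Each index with $F_{i-1}>a/2$ satisfies
$$1-p_{ij}=1-\frac{F_i-F_{i-1}}{|C_i|}\ge\frac{F_{i-1}}{F_i}.$$
These ratios telescope, so over these indices $\prod_i(1-p_{ij})\ge a/(2b)$.

Discard every index that is critical for some issue, and let $I$ be the set of remaining indices. All factors $1-p_{ij}$ lie in $[0,1]$, so

$$\prod_{i\in I}\prod_{j\in[d]}(1-p_{ij})\ \ge\ \left(\frac a{4b}\right)^d. \tag{2}$$

No factor in (2) is zero, which proves the first claim.

Let $X_i$ be the proposal of $C_i$. Each member of $C_i$ misses at most $t_i-1$ of the $2t_i-1$ issues in $X_i^\circ$, so $\sum_{j\in X_i^\circ}(1-p_{ij})\le t_i-1$. By the AM–GM inequality,

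$$\prod_{j\in[d]}(1-p_{ij})\le\prod_{j\in X_i^\circ}(1-p_{ij})\le1/\lambda_{t_i}.$$

Together with (2), this proves the second claim. Finally, $|I|\ge\ell-d$ and $\lambda_{t_i}\ge27$, so $27^{\ell-d}\le(4b/a)^d$. This is (1). ∎

### 3.2 Constructions

For $k<d$, coalitions of rank $1$ suffice. The following construction directly extends Example 7 of Elkind et al. (2020), and we include it for completeness.

**Proposition 3.** *If $2\le k<d$, then $N(d,k)\le k^2+1$ and $R(d,k)\ge d/k$.*

*Proof.* Let $k\le\ell\le d-1$. For each $j\in[\ell]$, form a coalition around $\{j\}$ with $k-1$ agents at $\{j\}$ and one agent at $\{j,d\}$. Add a coalition around $\{d\}$ with a single agent at $\{d\}$.

A proposal $\{j\}$ with $j\ne d$ has approvers in at most one coalition. Every other proposal has at most one approver per coalition. Any collection of two or more coalitions includes one of size $k$, so (T) holds. There are $k\ell+1$ agents, $s_{\max}=k$, and $\{d\}$ has score $\ell+1$. Taking $\ell=k$ and $\ell=d-1$ gives the two bounds. ∎

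For larger $k$, the proof of Lemma 2 tells us what to look for. Each coalition should use the issues of its proposal evenly, and each issue should be reused as soon as the sizes have grown enough. We arrange the proposals accordingly.

**Definition 3.1 (Ladder).** Let $0<\eta\le1/6$ and $L=\lceil\log_2(4/\eta)\rceil$. Let $t\ge2$ and $m\ge1$. An *$\eta$-ladder with parameters $(t,q,m)$* is a sequence $P_0,\dots,P_m$ of partitions of a set of $(2t-1)q$ issues into $q$ *blocks* of size $2t-1$, such that any blocks $X\in P_g$ and $X'\in P_h$ with $g\ne h$ satisfy

- (i) $|X\cap X'|\le t-1$;
- (ii) $|X\cap X'|\le\max\{1,\eta t\}$ if $|g-h|<L$.

**Lemma 4.** *Suppose that an $\eta$-ladder with parameters $(t,q,m)$ exists, where $q\ge8/\eta$ and $(2t-1)q\le d-1$. Let*

$$\gamma=\max\left\{\frac{2t-1}{t-1},\ \frac2{1-2\eta}\right\}.$$

*Then the $d$-hypercube has an $mq$-terminal structure with at most $2\cdot4^tq^2\gamma^m$ agents and $\mathrm{OPT}/s_{\max}\ge1+\gamma^{-m}/4$.*

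The proof is in the appendix. Each block becomes a coalition whose members are spread evenly over its $t$-subsets, and sizes grow by a factor of about $\gamma$ from one partition to the next. A small fraction of each coalition also contains an extra issue. The supporters of that issue outnumber the largest coalition, but no $mq$ coalitions hold enough of them to compromise.

For $t=2$, ladders come from a classical theorem of Ray-Chaudhuri and Wilson (1971). For every $v\equiv3\pmod6$ there is a *Kirkman triple system*: a family of $(v-1)/2$ partitions of a $v$-element set into triples, such that each pair of elements lies in exactly one of the triples.

**Corollary 5.** *Let $d\ge150$ and $2\le k\le d^2/6-3d$. The $d$-hypercube has a $k$-terminal structure with at most $d^2\,27^{k/d+2}$ agents and $\mathrm{OPT}/s_{\max}\ge1+27^{-k/d-2}$.*

*Proof.* Let $q$ be the largest odd integer with $3q\le d-1$. Then $3q\ge d-6$ and $q\ge48$. Let $m=\lceil k/q\rceil$. Since $k\le(d-6)(d-9)/6\le q(3q-3)/2$, we have $m+1\le(3q-1)/2$. Any $m+1$ partitions of a Kirkman triple system on $3q$ points form a $\frac16$-ladder with parameters $(2,q,m)$.

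Apply Lemma 4, where $\gamma=3$. We have $k/q\le3k/(d-6)\le3k/d+3$, so $3^m\le81\cdot27^{k/d}$. Hence there are at most $288\,d^2\,27^{k/d}$ agents, and the ratio is at least $1+27^{-k/d}/324$. ∎

## 4 Number of Agents

We can now determine the smallest failing population up to an absolute constant factor.

**Theorem 6.** *For all $d\ge1$ and $k\ge2$,*

$$N(d,k)>\min\{k,d\}^2\,27^{k/d-3}.$$

*If $d\ge150$ and $2\le k\le d^2/6-3d$, then also*

$$N(d,k)\le\min\{k,d\}^2\,27^{k/d+2}.$$

*Proof.* The upper bound follows from Proposition 3 when $k<d$ and from Corollary 5 when $k\ge d$.

For the lower bound, take an unsuccessful $k$-terminal structure and a popular proposal $Y$. More than $k$ coalitions contain an approver of $Y$, as otherwise (T) would give $\mathrm{OPT}\le s_{\max}$. Choose $k$ of them, ordered so that $|C_1|\le\dots\le|C_k|$. Applying (T) to $Y$ and $C_1,\dots,C_i$ gives

$$|C_i|\ge i\qquad\text{for all }i\in[k]. \tag{3}$$

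Let $h=\lceil\min\{k,d\}/2\rceil$. The list $C_h,\dots,C_{k+1-h}$ is non-empty and has $k+2-2h>k-d$ entries. By (1) and (3), $|C_{k+1-h}|\ge h\cdot27^{k/d-1}/108$. Each of the last $h$ coalitions is at least this large, so

$$n\ge h^2\,27^{k/d-1}/108\ge\min\{k,d\}^2\,27^{k/d-1}/432.$$

As $432<27^2$, the bound follows. ∎

In particular, any example that establishes the lower bound of Theorem 1 has $2^{2^{\Omega(d)}}$ agents. Solving for $k$ gives the required compromise size.

**Corollary 7.** *Let $d\ge150$. If $n\le d^2$, then $K(d,n)=\Theta(\sqrt n)$. If $d^2\le n\le3^{d/2}$, then*

$$-2d\ \le\ K(d,n)-d\log_{27}(n/d^2)\ \le\ 3d+1.$$

*The right-hand inequality holds for all $n\ge d^2$.*

*Proof.* Summing (3) gives $N(d,k)\ge k(k+1)/2$, so $K(d,n)=O(\sqrt n)$. For $5\le n\le d^2$, Proposition 3 gives $K(d,n)>\lfloor\sqrt{n-1}\rfloor$.

Now let $n\ge d^2$ and $\kappa=d\log_{27}(n/d^2)$. For $k=\lceil\kappa\rceil+3d$, Theorem 6 gives $N(d,k)>n$. If $n\le3^{d/2}$, then $k'=\lfloor\kappa\rfloor-2d$ is at most $d^2/6-3d$. Either $k'<2$, or Theorem 6 gives $N(d,k')\le n$. In both cases $K(d,n)\ge k'+1$. ∎

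The restriction on $k$ in Theorem 6 is necessary. By the next proposition, the formula $N(d,k)=\Theta(d^2\,27^{k/d})$ fails whenever $(k-d^2/6)/d\to\infty$.

**Proposition 8.** *For all $d\ge1$ and $k\ge2$, we have $N(d,k)\ge27^{k/d}\cdot3^{k/d-d/6}/324$.*

*Proof.* An unsuccessful $k$-terminal structure has more than $k$ coalitions. Apply Lemma 2 to $k$ of them, with $a=1$ and $b=n$.

Let $(C,X)$ be a remaining coalition of rank $2$. Each of the three issues in $X^\circ$ is missed by some member, who must contain the other two. So every pair in $X^\circ$ is contained in a member of $C$. If the triples of two such coalitions shared a pair, a member of the weakly smaller coalition would approve the triple of the larger one, contradicting (T).

Thus at most $\binom d2/3\le d^2/6$ remaining coalitions have rank $2$. Since $\lambda_t>3\cdot27$ for $t\ge3$, we obtain $(4n)^d\ge27^{k-d}\,3^{k-d-d^2/6}$, as required. ∎

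## 5 Approximate Success

We now remove the limit on the population and ask how good the outcome must be. For small $k$, we use the following consequence of two-way compromises.

**Lemma 9.** *Every $2$-terminal structure satisfies $n\le d\,s_{\max}$.*

*Proof.* Let the coalitions be $(C_i,X_i)$, with sizes $s_1\ge s_2\ge\cdots$. Let $f_{ij}$ be the number of members of $C_i$ who contain issue $j$. Let $I_{ij}$ be the open interval $(s_i-f_{ij},f_{ij})$, which is empty unless $f_{ij}>s_i/2$.

For $i<i'$, condition (T) gives $f_{i'j}\le s_i-f_{ij}$. So for fixed $j$ the intervals $I_{ij}$ are disjoint subsets of $[0,s_1]$, and the total length of all intervals is at most $ds_1$. For fixed $i$, their total length is at least

$$\sum_{j\in X_i}(2f_{ij}-s_i)=\sum_{V\in C_i}\bigl(2|V\cap X_i|-|X_i|\bigr)\ge s_i.$$

Summing over $i$ completes the proof. ∎

**Theorem 10.** *Let $k\ge2$.*

1. *$R(d,k)\le1+(d-1)/k$. If $k<d$, then $R(d,k)\ge d/k$.*
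2. *If $k\ge2d$, then $R(d,k)\le1+27^{2-k/d}$.*
3. *If $d\ge150$ and $k\le d^2/6-3d$, then $R(d,k)\ge1+27^{-2-k/d}$.*

*Hence, for $d\ge150$ and $2\le k\le d^2/6-3d$,*

$$R(d,k)=1+\Theta\left(\frac1{27^{k/d}-1}\right).$$

*Proof.* The lower bounds are Proposition 3 and Corollary 5. For the upper bounds, list the coalition sizes of a $k$-terminal structure as $s_1\ge s_2\ge\cdots$, padded with zeros. Applying (T) to a popular proposal and to consecutive groups of $k$ coalitions gives

$$\mathrm{OPT}\le s_1+s_{k+1}+s_{2k+1}+\cdots. \tag{4}$$

For $i\ge1$, the term $s_{ik+1}$ is at most the average of $s_{(i-1)k+2},\dots,s_{ik+1}$. Therefore $\mathrm{OPT}\le s_1+(n-s_1)/k$, and Lemma 9 gives the first upper bound.

Let $\beta=108\cdot27^{-k/d}$. By (1), $s_{i+k}\le s_{i+k-1}\le\beta s_i$ for every $i$. If $k\ge2d$, then $\beta<1/2$, and (4) gives $\mathrm{OPT}\le(1+2\beta)s_1$. This proves the second upper bound.

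The last statement follows because $1/(27^{k/d}-1)$ is $\Theta(d/k)$ for $k\le2d$ and $\Theta(27^{-k/d})$ for $k\ge d/2$. For the lower bound we use part 1 when $k\le d/2$, and part 3 otherwise. ∎

Parts 2 and 3 give the compromise size needed for a prescribed accuracy.

**Corollary 11.** *Let $0<\varepsilon\le1$. If $k\ge d\log_{27}(1/\varepsilon)+2d$, every $k$-deliberation ends with a coalition of size at least $\mathrm{OPT}/(1+\varepsilon)$. If $d\ge150$, $\varepsilon\ge3^{-d/2}$ and $2\le k\le d\log_{27}(1/\varepsilon)-3d$, some $k$-deliberation does not.*

## 6 Beyond Triple Systems

Proposition 8 reflects the fact that the supply of rank-$2$ coalitions runs out. The same happens at every rank.

**Lemma 12.** *A $2$-terminal structure has at most $\binom dt$ coalitions of rank $t$.*

*Proof.* Assign to each coalition $(C,X)$ of rank $t$ a $t$-subset of $X^\circ$ that is contained in one of its members. Suppose that $(C,X)$ and $(C',X')$ receive the same set, where $|C|\ge|C'|$. Then $X^\circ$ is approved by all of $C$ and by a member of $C'$, contradicting (T). ∎

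To match this, we need long ladders of higher rank. They are provided by the next lemma, which is proved in the appendix.

**Lemma 13.** *For each $\eta\in(0,1/6]$ there is a constant $q_0(\eta)\ge8/\eta$ with the following property. If $t\ge2$, $q\ge q_0(\eta)$ and $1\le k\le(q/4)^t$, then an $\eta$-ladder with parameters $(t,q,\lceil k/q\rceil)$ exists.*

Let $\tau=\tau(d,k)$ be the least integer $t\ge2$ with $\binom dt\ge k$. In the following theorem, $k$ is a function of $d$ and $d\to\infty$.

**Theorem 14.**

1. *Fix $t\ge2$. If $k=\omega(d^{t-1}+d\log d)$ and $k=o(d^t)$, then*
$$\ln N(d,k)=(1+o(1))\,\frac kd\,\ln\lambda_t.$$
2. *If $k=d^{\omega(1)}$ and $k=2^{o(d)}$, then*
$$\ln N(d,k)=(1+o(1))\,\frac kd\,\tau\ln4.$$
3. *There is a constant $c>0$ such that $\ln N(d,k)=\Theta(\tau k/d)$ uniformly for $d\ln d\le k\le2^{cd}$.*

*Proof.* We first derive two general bounds. For $t\ge2$, let $M_t=\sum_{u=1}^{t-1}\binom du\ge d$. Apply Lemma 2, with $a=1$ and $b=n$, to $k$ coalitions of an unsuccessful $k$-terminal structure. By Lemma 12, at least $k-d-M_t\ge k-2M_t$ remaining coalitions have rank at least $t$. Hence

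$$\ln\bigl(4N(d,k)\bigr)\ \ge\ \frac{k-2M_t}d\,\ln\lambda_t. \tag{5}$$

Conversely, let $q=\lfloor(d-1)/(2t-1)\rfloor$. If $q\ge q_0(\eta)$ and $k\le(q/4)^t$, then Lemmas 4 and 13 give

$$\ln N(d,k)\ \le\ \frac kq\ln\gamma+O(t+\log d), \tag{6}$$

where $\gamma\le3$ is as in Lemma 4.

*Part 1.* Here $M_t=o(k)$, so (5) gives the lower bound. In (6), take $\eta=1/(4t-2)$, so that $\gamma=(2t-1)/(t-1)$. Both conditions hold for large $d$, since $k=o(d^t)$. The upper bound follows from $q\sim d/(2t-1)$ and $\log d=o(k/d)$.

For the other two parts, we record some estimates. As $\binom dt\ge2^t$ for $t\le d/2$, we have $\tau\le\lceil\log_2k\rceil$. Also $k\le\binom d\tau\le(ed/\tau)^\tau$. Up to index $\tau$, consecutive binomial coefficients grow by a factor of at least $(d-\tau)/\tau$. So for $3\le\tau<d/2$,

$$M_{\tau-1}\le\frac\tau{d-2\tau}\binom d{\tau-1}<\frac{\tau k}{d-2\tau}. \tag{7}$$

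*Part 2.* Here $\tau\to\infty$ and $\tau=o(d)$. The lower bound follows from (5) with $t=\tau-1$, using (7) and $\lambda_t>2^{2t-1}$.

For the upper bound, fix $\eta$ and take $t=\lceil(1+\eta)\tau\rceil$. Then $q\sim d/(2t)\to\infty$ and $t\ln(q/4)\sim(1+\eta)\tau\ln(ed/\tau)$. So (6) applies for large $d$, with $\gamma=2/(1-2\eta)$. It gives

$$\ln N(d,k)\le(1+o(1))\,\frac kd\cdot2(1+\eta)\,\tau\ln\frac2{1-2\eta}.$$

Since $\eta$ can be arbitrarily small, the claim follows.

*Part 3.* By choosing $c$ small, we can make $d/\tau$ exceed any given constant for all large $d$. If $\tau=2$, the lower bound follows from Theorem 6. Otherwise (7) gives $M_{\tau-1}\le k/4$, and we use (5) with $t=\tau-1$.

For the upper bound, take $\eta=1/6$ and $t=2\tau$. When $d/\tau$ is large enough, $q\ge d/(5\tau)\ge q_0(1/6)$ and $(q/4)^2\ge ed/\tau$. Thus $(q/4)^t\ge k$, and (6) gives $\ln N(d,k)=O(\tau k/d)$. ∎

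## 7 Conclusions and Future Work

The exponential lower bound for hypercube deliberation needs both a doubly exponential population and a demand for extremely high accuracy. Compromises among $O(d\log n)$ coalitions always find a popular proposal, and compromises among $O(d)$ coalitions come within any fixed factor $1+\varepsilon$ of the optimum. Our examples show that these guarantees are optimal in the ranges of Corollaries 7 and 11 where the logarithmic term dominates, including the leading constant. For $2\le k<d$, the outcome can be worse than the optimum by a factor of $d/k$.

Several questions remain. For $k=\Theta(d^t)$ beyond the range of Theorem 6, we know $\ln N(d,k)$ only up to a constant factor. We expect the extremal structures there to mix two ranks. We have not determined the largest $k$ for which $N(d,k)$ is finite, or the exact limiting behavior of $R(d,k)$ when $k/d$ is fixed. It would also be interesting to allow constraints on the feasible proposals, since our guarantees rely on every single issue being available as a proposal.

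## A Omitted Proofs

We first bound the share of an evenly spread coalition that a rival proposal can attract.

**Lemma 15.** *Let $|X|=2t-1$, and let $Y$ be a proposal of size $2u-1\ge3$. Let $p(X,Y)$ be the fraction of $t$-subsets $T\subseteq X$ with $|T\cap Y|\ge u$. If $Y\not\subseteq X$, then $p(X,Y)\le\frac12$. If $Y\subsetneq X$, then $p(X,Y)\le\frac12+\frac u{3t}\le\frac56$.*

*Proof.* Choose $z\in X$ uniformly at random, and split $X\setminus\{z\}$ uniformly into an ordered pair $(S,S')$ of $(t-1)$-sets. Then $T=S\cup\{z\}$ is a uniform $t$-subset of $X$. Given $z$, the variable $\Delta=|S\cap Y|-|S'\cap Y|$ is symmetric about $0$. We have $|T\cap Y|\ge u$ exactly when

$$|T\cap Y|-|Y\setminus T|=\Delta+\mathbf 1[z\in Y]-|Y\setminus X|>0.$$

If $Y\not\subseteq X$ or $z\notin Y$, this requires $\Delta>0$, which has conditional probability at most $1/2$. This proves the first claim.

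Now let $Y\subsetneq X$ and $z\in Y$. The condition becomes $\Delta\ge0$, which has conditional probability $\frac12+\frac12\Pr[\Delta=0\mid z]$. Put $i=u-1\ge1$ and $j=t-u\ge1$. There are $\binom{2i}i\binom{2j}j$ choices of $S$ with $\Delta=0$. Each of the values $\Delta=\pm2$ is attained by $\binom{2i}{i+1}\binom{2j}{j+1}$ choices, which is at least a quarter as many. So $\Pr[\Delta=0\mid z]\le2/3$. Since $\Pr[z\in Y]=\frac{2u-1}{2t-1}\le\frac ut$, the second claim follows. ∎

### Proof of Lemma 4

**Construction.** Let $\star$ be an issue that the ladder does not use. Let $B=\binom{2t-1}t\le4^{t-1}$, and let

$$\theta=1-\frac1\gamma=\max\left\{\frac t{2t-1},\ \frac12+\eta\right\}.$$

Note that $2<\gamma\le3$. Define integers $\mu_0=1$ and $\mu_{h+1}=\lceil\gamma\mu_h\rceil$, and set

$$w_h=q(\mu_0+\dots+\mu_h)\quad\text{for }0\le h<m,\qquad w_m=q(\mu_1+\dots+\mu_m).$$

For each block $X\in P_h$, create a coalition around $X$, said to be on *level* $h$. For each $t$-subset $T\subseteq X$, this coalition has

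- $\mu_h$ *marked* agents at $T\cup\{\star\}$, and
- $w_h-\mu_h$ *unmarked* agents at $T$.

All these agents approve $X$. The coalition has size $s_h=Bw_h$ and contains $B\mu_h\le s_h/q$ marked agents.

For $h<m$ we have $w_{h+1}\ge q(\mu_1+\dots+\mu_{h+1})\ge\gamma w_h$. Thus $s_{\max}=s_m$, and for every $h$,

$$s_0+\dots+s_h\le s_h/\theta\le2s_h. \tag{8}$$

**Population and score.** Since $\mu_{h+1}+1\le\gamma(\mu_h+1)$, we have $\mu_m\le2\gamma^m$. Hence $s_m\le2qB\mu_m\le4qB\gamma^m$. By (8), the number of agents is at most $2qs_m\le2\cdot4^tq^2\gamma^m$.

The proposal $\{\star\}$ has score $qB(\mu_0+\dots+\mu_m)=s_m+qB$. Therefore $\mathrm{OPT}/s_{\max}\ge1+\gamma^{-m}/4$.

**Terminality.** Consider a proposal $Y$ of odd size and a collection of at most $mq$ coalitions, whose highest level is $h$. We show that at most $s_h$ of their members approve $Y$.

**Case 1: $Y=\{\star\}$.** The approvers are the marked agents. If $h<m$, levels $0,\dots,h$ contain exactly $qB(\mu_0+\dots+\mu_h)=s_h$ of them. If $h=m$, we use the bound on the number of coalitions. The $mq$ coalitions with the most marked agents are those on levels $1,\dots,m$, and they contain $qB(\mu_1+\dots+\mu_m)=s_m$ of them.

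In the remaining cases, we count the approvers in all coalitions on levels $0,\dots,h$.

**Case 2: $Y=\{j\}$ with $j\ne\star$.** On each level, at most one block contains $j$. A fraction $t/(2t-1)\le\theta$ of its coalition contains $j$. By (8), there are at most $s_h$ approvers.

**Case 3: $Y$ is a block.** An approver contains at least $t$ issues of $Y$, so the block of her coalition shares at least $t$ issues with $Y$. By property (i), and because blocks on one level are disjoint, all approvers belong to a single coalition. At most $s_h$ of them lie on levels $0,\dots,h$.

**Case 4: $|Y|=2u-1\ge3$ and $Y$ is not a block.** We first count marked approvers. If $\star\in Y$, the block of a marked approver contains at least $u-1\ge1$ of the $2u-2$ other issues of $Y$. If $\star\notin Y$, it contains at least $u$ of the $2u-1$ issues of $Y$. Either way, at most two blocks per level qualify. By (8), the number of marked approvers is at most

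$$4s_h/q\le\eta s_h/2.$$

Call a block $X$ *relevant* if $|X\cap Y|\ge u$. Unmarked approvers occur only in coalitions with relevant blocks, and each level has at most one such block. A relevant block $X$ on level $g$ contributes at most $p(X,Y)s_g$ unmarked approvers.

The levels $g\le h-L$, if there are any, contribute at most

$$2s_{h-L}\le2^{1-L}s_h\le\eta s_h/2$$

unmarked approvers. We claim that the levels with $h-L<g\le h$ contribute at most $(1-\eta)s_h$.

If these levels contain at most one relevant block, Lemma 15 bounds their contribution by $\frac56s_h\le(1-\eta)s_h$. Otherwise, let $X$ be any relevant block on these levels, and let $X'$ be another.

- If $Y\not\subseteq X$, then $p(X,Y)\le\frac12$ by Lemma 15.
- If $Y\subsetneq X$, then $2\le u\le|X'\cap Y|\le|X'\cap X|$. Property (ii) forces $u\le\eta t$, so $p(X,Y)\le\frac12+\frac\eta3$ by Lemma 15.

By (8), these levels therefore contribute at most

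$$\frac{1/2+\eta/3}{1/2+\eta}\,s_h=\left(1-\frac{2\eta/3}{1/2+\eta}\right)s_h\le(1-\eta)s_h,$$

where the last step uses $\eta\le1/6$. This proves the claim. The three contributions add up to at most $s_h$.

Condition (T) holds in all four cases, so the structure is $mq$-terminal. ∎

### Proof of Lemma 13

We choose the partitions greedily, in the manner of Gilbert's (1952) bound for codes. Let $q_0(\eta)=\lfloor8e^2L/\eta^2\rfloor+1$, which exceeds both $8/\eta$ and $16$. Let $m=\lceil k/q\rceil$. Then

$$m\le\tfrac14(q/4)^{t-1}+1\le\tfrac12(q/4)^{t-1}.$$

Identify the issues with $[2t-1]\times\mathbb Z_q$. A vector $z\in\mathbb Z_q^{2t-1}$ defines a partition into the $q$ blocks

$$\{(i,z_i+y):i\in[2t-1]\},\qquad y\in\mathbb Z_q.$$

A block defined by $z$ shares $r$ or more issues with a block defined by $z'$ only if $z-z'$ has $r$ equal entries. For fixed $z'$ and uniformly random $z$, this has probability at most $\binom{2t-1}rq^{1-r}$.

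Suppose that $P_0,\dots,P_{h-1}$ have been chosen, where $h\le m$, and define $P_h$ by a uniformly random vector. Taking $r=t$, we see that property (i) fails with probability at most $m(4/q)^{t-1}\le1/2$.

For property (ii), take $r=\lfloor\max\{1,\eta t\}\rfloor+1$, so that $r\ge2$ and $r>\eta t$. Fewer than $L$ earlier partitions matter, so (ii) fails with probability at most

$$L\binom{2t-1}rq^{1-r}\le L\left(\frac{2e}{\eta\sqrt q}\right)^r\le\frac{4e^2L}{\eta^2q}<\frac12.$$

Some choice of $P_h$ therefore satisfies both properties, and the lemma follows by induction on $h$. ∎
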